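# Elementary Orthant Probabilities and the Complex Normal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Huang's analysis of complex semidefinite relaxations rests on a closed formula for the probability that a complex bivariate normal vector lies in a product of two sectors. In real terms, it evaluates the quadrivariate normal orthant probability on a four-parameter family of correlation matrices. We ask how far such a formula can be extended. We consider real-analytic families of nonsingular $4\times4$ correlation matrices in which both the correlations and the orthant probability are elementary functions of the parameters, in the sense of Liouville. We prove that such a family has at most four independent parameters. If it has four, then up to renumbering the variables it lies either in the family of Zhang and Huang or in one other family, for which we give the formula. It follows that the sector probabilities of a nonsingular centered normal pair of planar vectors are elementary in the boundary angles if and only if its two canonical correlations are equal.

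**Keywords:** orthant probability, complex normal distribution, elementary functions, spherical tetrahedra, randomized rounding.

**MSC subject classification:** 60E05, 12H05, 51M25, 90C22.

## 1 Introduction

The max-cut algorithm of Goemans and Williamson [8] can be analyzed exactly because the orthant probability of a bivariate normal vector is an arcsine. A similar formula holds for three variables. With four variables the problem becomes that of finding the volume of a spherical tetrahedron. Abrahamson [1] reduced it to tabulated integrals, and Murakami [13] gave a general formula in dilogarithms. Special patterns of correlations were evaluated by David and Mallows [6] and Cheng [5]. Kolpakov, Mednykh and Pashkevich [11] found a three-parameter family of tetrahedra whose volume is quadratic in the dihedral angles; see also Kolpakov and Robins [12].

The largest family with an elementary formula that we have found in the literature comes from optimization. Following the work of Goemans and Williamson on max-3-cut [9], Zhang and Huang [18, Theorem 2.5] computed the probability that a circularly symmetric complex normal pair lies in a product of two sectors. A sector of opening less than $\pi$ is an intersection of two half-planes, so this is a quadrivariate orthant probability $P(R)$. The correlation matrices $R=(r_{ij})$ that arise form the family

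$$
\mathcal C:\quad r_{12}=\cos(\phi_1-\phi_2),\quad r_{34}=\cos(\phi_3-\phi_4),\quad r_{ij}=\gamma\cos(\phi_i-\phi_j)\ \ (i\le2<j),
$$

where $0\le\gamma<1$ and $|r_{12}|,|r_{34}|<1$. It has four independent parameters, and the family of [11, 12] is the case of equal openings. With $s_{ij}=\arcsin r_{ij}$, the formula of [18] reads

$$
P(R)=\frac1{16}+\frac1{8\pi}\sum_{i<j}s_{ij}+\frac1{4\pi^2}\Big(s_{12}s_{34}\pm\frac{s_{13}^2+s_{24}^2-s_{14}^2-s_{23}^2}{2}\Big), \tag{1}
$$

where the sign is that of $\sin(\phi_1-\phi_2)\sin(\phi_3-\phi_4)$.

Since $R$ has only six free entries, it is natural to ask whether (1) is part of a still larger formula, and whether other families of the same size exist. We answer both questions for nonsingular families with an elementary parametrization. No elementary formula has five parameters, and up to renumbering there is exactly one more with four. It belongs to the family $\mathcal J$ of correlation matrices of the covariances

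$$
\Sigma(B)=\begin{pmatrix}(I+BB^{\rm T})^{1/2}&B\\ B^{\rm T}&(I+B^{\rm T}B)^{1/2}\end{pmatrix},\qquad B\in\mathbf R^{2\times2},
$$

and it reads

$$
P(R)=\frac1{16}+\frac1{8\pi}\sum_{i<j}s_{ij}+\frac1{4\pi^2}\big(s_{13}s_{24}+s_{14}s_{23}-s_{12}s_{34}\big). \tag{2}
$$

We also show that, for any number of parameters, an elementary formula can be written as a polynomial of degree at most two in the arccosines of the correlations and partial correlations. We do not list the families with three or fewer parameters.

The proofs draw on several known ideas. The use of Kähler differentials to study elementary functions is due to Ax [3] and Rosenlicht [15]. The isotropy condition that results is a counterpart of the exterior-square condition for dilogarithm identities [17], and it uses the symplectic reading of Schläfli's formula [10]. The sine and cosine rules for tetrahedra appear in [7]. Rudenko [16] developed an algebro-geometric theory of the lengths and angles of a tetrahedron, which includes the symmetry of the determinant that we use.

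Section 2 establishes (2) and introduces two invariants that detect $\mathcal C$ and $\mathcal J$. Section 3 turns the existence of an elementary formula into a linear condition on twelve angles. Section 4 proves the classification and applies it to sector probabilities.

**Notation.** We write $\boldsymbol i$ for the imaginary unit and $\mathcal E$ for the set of real positive definite $4\times4$ matrices with unit diagonal. For $R\in\mathcal E$ and $\xi\sim\mathcal N(0,R)$, we put $P(R)={\rm Prob}\{\xi\ge0\}$. The determinant of $R$ is $\Delta$, its cofactors are $C_{ij}$, and $\Gamma=(C_{11}C_{22}C_{33}C_{44})^{1/2}$. Renumbering means permuting $\xi_1,\dots,\xi_4$. For standard facts on semialgebraic sets we refer to [4].

## 2 Quadrivariate Normal Distribution

For $\{i,j,k,l\}=\{1,2,3,4\}$, define $a_{ij},b_{ij}\in(0,\pi)$ by

$$
\cos a_{ij}=r_{ij},\qquad \cos b_{ij}=-\frac{C_{kl}}{\sqrt{C_{kk}C_{ll}}},\qquad\text{so that}\quad \sin b_{ij}=\frac{\sqrt\Delta\,\sin a_{ij}}{\sqrt{C_{kk}C_{ll}}}. \tag{3}
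$$

The last equality is Jacobi's identity for the minors of the adjugate. The number $\cos b_{ij}$ is the correlation of $\xi_k,\xi_l$ given $\xi_i,\xi_j$. Plackett's reduction formula [14], which here coincides with Schläfli's formula, states that

$$
4\pi^2\,dP=\sum_{i<j}(b_{ij}-\pi)\,da_{ij}. \tag{4}
$$

### 2.1 A Second Four-Parameter Family

**Theorem 2.1** *A matrix $R\in\mathcal E$ belongs to $\mathcal J$ if and only if*

$$
(b_{12},b_{34})=(\pi-a_{34},\pi-a_{12}),\quad (b_{13},b_{24})=(a_{24},a_{13}),\quad (b_{14},b_{23})=(a_{23},a_{14}). \tag{5}
$$

*Formula (2) holds on $\mathcal J$. This family has dimension four and is not contained in the union of the renumbered copies of $\mathcal C$.*

**Proof.** Let $J={\rm diag}(1,1,-1,-1)$. By (3), system (5) says that $R^{-1}=\Lambda JRJ\Lambda$ for a positive diagonal matrix $\Lambda$. Equivalently, the covariance $\Sigma=\Lambda^{1/2}R\Lambda^{1/2}$ satisfies $\Sigma J\Sigma=J$. The diagonal blocks of this equation force $\Sigma=\Sigma(B)$, where $B$ is the upper right block of $\Sigma$. Conversely, a singular value decomposition of $B$ shows that $\Sigma(B)$ is positive definite and satisfies the equation.

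Substituting (5) and $a_{ij}=\pi/2-s_{ij}$ in (4) gives

$$
4\pi^2dP=\frac\pi2\sum ds_{ij}+d(s_{13}s_{24}+s_{14}s_{23}-s_{12}s_{34}).
$$

Integration from $B=0$, where $P=1/16$, yields (2).

The upper right block of $R$ is $B+O(\|B\|^3)$, so the dimension is four. On $\mathcal C$, conditioning on $(\xi_3,\xi_4)$ multiplies the covariance of $(\xi_1,\xi_2)$ by $1-\gamma^2$. Hence two diagonal entries of $R^{-1}$ coincide. On $\mathcal J$ these entries are $\Sigma_{ii}^2$. If $B$ has rows $\epsilon(1,2)$ and $\epsilon(3,4)$, they equal $1+(5,25,10,20)\epsilon^2+O(\epsilon^4)$, and are distinct for small $\epsilon\neq0$. □

### 2.2 Two Invariants

Put

$$
x_{1,2}=a_{12}\pm a_{34},\qquad x_{3,4}=a_{13}\pm a_{24},\qquad x_{5,6}=a_{14}\pm a_{23},\qquad c_j=\cos x_j,
$$

with the plus sign for odd indices. Define $y_1,\dots,y_6$ from the $b_{ij}$ in the same way. Finally, let

$$
\lambda=\frac\Delta\Gamma>0,\qquad \mu=\frac{C_{12}C_{34}-\Delta r_{12}r_{34}}{\Gamma},\qquad D(c)=(1-c^2)\big(1-(\lambda c+\mu)^2\big).
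$$

**Lemma 2.2** *There is a cubic $q(c)=q_0+q_1c+q_2c^2+q_3c^3$, whose coefficients are analytic and algebraic functions on $\mathcal E$, such that $q_3>0$ and*

$$
\cos y_j=\lambda c_j+\mu,\qquad \sin x_j\sin y_j=q(c_j)\qquad(j=1,\dots,6), \tag{6}
$$

$$
q(c)^2-D(c)=q_3^2\prod_{j=1}^6(c-c_j). \tag{7}
$$

**Proof.** Jacobi's identity gives $C_{12}C_{34}-C_{13}C_{24}=\Delta(r_{12}r_{34}-r_{13}r_{24})$, and likewise for the other pairings. Thus $\mu$ is invariant under renumbering. From (3) we obtain the sine and cosine rules (cf. [7])

$$
\sin b_{ij}\sin b_{kl}=\lambda\sin a_{ij}\sin a_{kl},\qquad \cos b_{ij}\cos b_{kl}=\lambda\cos a_{ij}\cos a_{kl}+\mu.
$$

These give the first part of (6).

Set $q_3=\sqrt\Delta/\Gamma$. Since $\partial\Delta/\partial a_{ij}=-2C_{ij}\sin a_{ij}$, formula (3) gives $\sin b_{ij}\cos b_{kl}=\frac12q_3\,\partial\Delta/\partial a_{ij}$. Therefore $\sin y_j=q_3\,\partial\Delta/\partial x_j$.

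Let $E_1,E_2$ be the first two elementary symmetric functions of the $c_j$, and let $\Pi=\prod\cos(x_j/2)$ and $\Pi'=\prod\sin(x_j/2)$. We have $2r_{12}r_{34}=c_1+c_2$ and $r_{12}^2+r_{34}^2=1+c_1c_2$, and similarly for the other two pairs. Also $\sum_{i<j<k}r_{ij}r_{ik}r_{jk}=4(\Pi+\Pi')$. Expanding the determinant with these identities gives

$$
\Delta=-2+\tfrac14E_1^2-E_2+8(\Pi+\Pi').
$$

Differentiating in $x_j$ and multiplying by $q_3\sin x_j$ proves the second part of (6), with

$$
q(c)=q_3\big[(c^2-1)(c-E_1/2)+4(c-1)\Pi+4(c+1)\Pi'\big].
$$

By (6), each $c_j$ is a root of $q^2-D$. This proves (7) on the dense set where the $c_j$ are distinct, and by continuity everywhere. □

**Lemma 2.3** *If $(\lambda,\mu)=(1,0)$, then after renumbering $R$ satisfies either (5) or*

$$
(b_{12},b_{34})=(a_{34},a_{12}),\quad (b_{13},b_{24})=(a_{13},a_{24}),\quad (b_{14},b_{23})=(\pi-a_{14},\pi-a_{23}). \tag{8}
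$$

*Every $R\in\mathcal E$ satisfying (8) belongs to $\mathcal C$.*

**Proof.** Write $R$ as the Gram matrix of four independent unit vectors. The spherical triangle inequality gives $|x_4|<x_1$. After reversing the second and fourth vectors, it gives $|x_4|<2\pi-x_1$. Hence $c_1<c_4$, and clearly $c_1<c_2$. By renumbering, there is a $\tau\in(-1,1)$ with

$$
c_1,c_3,c_5<\tau<c_2,c_4,c_6.
$$

Now $D=(1-c^2)^2$, so by (7) the monic cubics $p_\pm=(q\mp(1-c^2))/q_3$ have product $\prod(c-c_j)$. Choose signs $\epsilon_j$ with $p_\pm=\prod_{\epsilon_j=\pm1}(c-c_j)$. Then (6) gives $y_j\equiv\epsilon_jx_j\pmod{2\pi}$.

Since $p_+(\tau)p_-(\tau)<0$ and $p_-(\tau)>p_+(\tau)$, an odd number of roots of $p_+$ exceed $\tau$. This number is not three, because the coefficients of $c^2$ show that $p_+$ has the smaller sum of roots. Hence exactly one even index has sign $+$, and exactly one odd index has sign $-$.

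The odd-indexed $x_j,y_j$ lie in $(0,2\pi)$ and the others in $(-\pi,\pi)$, so the signs determine the $b_{ij}$. If the two exceptional indices form one of the pairs $\{1,2\},\{3,4\},\{5,6\}$, we obtain a renumbering of (5). Otherwise we obtain a renumbering of (8).

Assume (8). The sine formula in (3) gives $C_{11}C_{44}=C_{22}C_{44}=\Delta$, and then $b_{34}=a_{12}$ gives $C_{12}=-r_{12}C_{11}$. Thus the conditional covariance of $(\xi_1,\xi_2)$ given $(\xi_3,\xi_4)$ is $1-\gamma^2$ times its covariance, for some $\gamma\in[0,1)$.

Write these two pairs as invertible linear images of standard planar normal vectors $g,g'$. The cross-covariance $A$ of $g,g'$ satisfies $AA^{\rm T}=\gamma^2I$, so an orthogonal change of $g'$ makes it $\gamma I$. Each $\xi_i$ is the inner product of $g$ or $g'$ with a unit vector $(\cos\phi_i,\sin\phi_i)$. Hence $R\in\mathcal C$. □

## 3 Elementary Families and Isotropic Subspaces

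A *family* is a real-analytic map $t\mapsto R(t)\in\mathcal E$ on a connected open subset of $\mathbf R^d$. Its *dimension* is the maximal rank of its Jacobian.

We call the family *elementary* if, on a complex ball around some parameter value, the functions $r_{ij}(t)$ and $P(R(t))$ lie in the top field of a tower

$$
\mathbf C(t_1,\dots,t_d)=F_0\subset F_1\subset\dots\subset F
$$

of fields of meromorphic functions. Each of the finitely many steps must adjoin an algebraic element, or the exponential or a logarithm of an element of the preceding field. Both $\mathcal C$ and $\mathcal J$ are elementary on each connected parameter domain. Some condition on the $r_{ij}(t)$ is necessary, since otherwise one could parametrize a level set of $P$.

Number the six index pairs by $k=1,\dots,6$, and write $w(R)=(a,b)\in\mathbf R^{12}$. A subspace is *isotropic* if the form $\omega((a,b),(a',b'))=a^{\rm T}b'-b^{\rm T}a'$ vanishes on it. It is *rational* if it is spanned by integer vectors.

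**Theorem 3.1** *Along an elementary family, $w$ stays in a translate of a rational isotropic subspace. Conversely, if $w$ stays in a translate of an isotropic subspace along a family, then $P$ is a polynomial of degree at most two in $w$ along that family.*

**Proof.** For the converse, suppose that $w-(a^0,b^0)$ stays in an isotropic subspace. Then $(b-b^0)^{\rm T}da=(a-a^0)^{\rm T}db$, and (4) integrates to

$$
4\pi^2P=\tfrac12(a-a^0)^{\rm T}(b-b^0)+\sum_k(b^0_k-\pi)a_k+{\rm const}.
$$

Now let the family be elementary. After shrinking the ball and extending the tower, we may assume that $F$ contains all $w_k$ and $e^{\boldsymbol iw_k}$. It then contains $G=4\pi^2P+\pi\sum a_k$, which satisfies $dG=\sum b_k\,da_k$.

Let $\Omega$ be the space of Kähler differentials of $F$ over $\mathbf C$, with exterior derivative $\delta$. Let $\Omega_0$ be the kernel of the $F$-linear map that sends $\delta f$ to the ordinary differential $df$. Each transcendental step of the tower involves a pair $u_\nu=e^{v_\nu}$, one of whose members is new. Put $\theta_\nu=\delta v_\nu-\delta u_\nu/u_\nu$. These forms are closed. By triangularity, they and the $\delta t_i$ form a basis of $\Omega$, so the $\theta_\nu$ form a basis of $\Omega_0$.

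For $\eta=\sum f_\nu\theta_\nu$, the coefficient of $\delta t_i\wedge\theta_\nu$ in $\delta\eta$ is $\partial f_\nu/\partial t_i$. Consequently,

$$
\eta\in\Omega_0\ \text{ and }\ \delta\eta\in{\textstyle\bigwedge^2}\Omega_0\quad\Longrightarrow\quad\text{all }f_\nu\text{ are constant and }\delta\eta=0. \tag{9}
$$

Put $\ell(f)=\delta(e^{\boldsymbol if})/(\boldsymbol ie^{\boldsymbol if})$, and let $\sigma_k=\delta a_k-\ell(a_k)$ and $\tau_k=\delta b_k-\ell(b_k)$. These are closed elements of $\Omega_0$. By (9), $(\sigma,\tau)=\sum_\nu p^\nu\theta_\nu$ with constant vectors $p^\nu\in\mathbf C^{12}$.

By (4), $\sum da_k\wedge db_k=0$ on $\mathcal E$. The expressions of $da_k,db_k$ in terms of the $dr_{ij}$ follow from (3) by formal differentiation of $e^{\boldsymbol ia_k},e^{\boldsymbol ib_k}$. Only principal minors of $R$, which never vanish, occur under roots or in denominators. The same expressions therefore give $\ell(a_k),\ell(b_k)$ in terms of the $\delta r_{ij}$, and so $\sum\ell(a_k)\wedge\ell(b_k)=0$.

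Consider

$$
\eta=\delta G-\sum_k(b_k\,\delta a_k+a_k\tau_k-b_k\sigma_k)\in\Omega_0.
$$

Its derivative is

$$
\delta\eta=\sum_k\big(\ell(a_k)\wedge\ell(b_k)-\sigma_k\wedge\tau_k\big)=-\sum_{\nu<\nu'}\omega(p^\nu,p^{\nu'})\,\theta_\nu\wedge\theta_{\nu'}.
$$

By (9) this is zero. Hence the complex span $W'$ of the $p^\nu$ is isotropic.

Take a normal projective variety with function field $F$. Each prime divisor gives an integer vector, formed by the orders of the twelve functions $e^{\boldsymbol iw_k}$ along it. Let $W$ be the real span of these vectors.

If $\phi\in\mathbf C^{12}$ annihilates $W'$, then $\delta(\phi^{\rm T}w)=\sum\phi_k\ell(w_k)$. The right side has at most simple poles, so $\phi^{\rm T}w$ has no poles and all residues vanish. Thus $\phi$ annihilates $W$. It follows that $W\subset W'$, so $W$ is isotropic.

Finally, if an integer vector $m$ is orthogonal to $W$, then $e^{\boldsymbol im^{\rm T}w}$ has no zeros or poles and is constant. Hence $m^{\rm T}w$ is constant on the ball, and by analyticity on the whole family. So $w$ stays in a translate of $W$. □

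## 4 Classification of the Largest Elementary Families

**Theorem 4.1** *Every elementary family has dimension at most four. If its dimension is four, then $(\lambda,\mu)=(1,0)$ along the family, and after one renumbering the whole family is contained in $\mathcal C$ or in $\mathcal J$.*

Fix a rational isotropic subspace $W$ and a vector $w^0$, and let

$$
S=\{R\in\mathcal E:\ w(R)\in w^0+W\}.
$$

This set is semialgebraic, because it is a union of connected components of a set defined by finitely many equations $e^{\boldsymbol im^{\rm T}w}={\rm const}$ with integer $m$. Let $S(\lambda,\mu)$ be the subset on which the two invariants take prescribed values. We shall bound the dimensions of these level sets.

From now on we write $W$ in the coordinates $(x,y)$. It remains rational, and it is isotropic for the form $x^{\rm T}y'-y^{\rm T}x'=2\omega$.

### 4.1 Arbitrary Level Sets

**Proposition 4.2** *If $(\lambda,\mu)\ne(1,0)$, then $\dim S(\lambda,\mu)\le2$.*

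**Proof.** Suppose that $S(\lambda,\mu)$ contains a connected analytic manifold $\Phi$ of dimension three. Since $\lambda>0$ and $(\lambda,\mu)\ne(1,0)$, the rational function

$$
f(c)=\frac d{dc}\log\frac{1-c^2}{1-(\lambda c+\mu)^2}
$$

is not identically zero. Discard the indices for which $c_j$, and hence $x_j$ and $y_j$, are constant on $\Phi$. Let $n\le6$ indices remain. Shrink $\Phi$ so that for these indices $dc_j$, $D(c_j)$ and $f(c_j)$ never vanish, and so that any two $c_j$ agree either everywhere or nowhere.

Along a curve in $\Phi$, both the velocity and the acceleration of $(x,y)$ lie in $W$. By (6), $\dot y_j=\lambda\dot x_j\sin x_j/\sin y_j$, so

$$
0=\sum_j(\dot x_j\ddot y_j-\dot y_j\ddot x_j)=\sum_jk_j\dot c_j^{\,3},\qquad k_j=\frac{\lambda f(c_j)}{2q(c_j)}\ne0.
$$

At a fixed point, the vectors $(\dot c_j)$ fill a three-dimensional space $L\subset\mathbf R^n$. Polarization gives $\sum k_ju_jv_jv'_j=0$ for all $u,v,v'\in L$.

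Fix $u\in L$ with no zero coordinate. The nondegenerate symmetric form $\sum k_ju_jv_jv_j'$ vanishes on $L$, so $n=6$ and $L=L^\perp$ for this form. For $v,v'\in L$, the vector $(v_jv'_j/u_j)_j$ lies in $L^\perp=L$. Thus $\{(v_j/u_j)_j:v\in L\}$ is a three-dimensional unital subalgebra of $\mathbf R^6$. Such a subalgebra is spanned by the indicator vectors of a partition into three blocks. Hence there is a nonzero tangent vector with $\dot c_j=0$ for at least four indices.

Differentiate (7) in this direction. Then $2q\dot q$ is divisible by the product of four factors $c-c_j$. Since $q(c_j)\ne0$ and $\deg\dot q\le3$, we get $\dot q=0$. Now (7) gives $\sum_j\dot c_j/(c-c_j)=0$. Equal $c_j$ have equal derivatives, so every $\dot c_j$ vanishes, a contradiction. □

### 4.2 Generic Level Sets

**Proposition 4.3** *If $\mu\ne0$ and $\kappa=(1-\lambda^2)/(4\mu^2)$ is irrational, then $\dim S(\lambda,\mu)\le1$.*

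**Proof.** Suppose that $S(\lambda,\mu)$ contains a connected analytic semialgebraic surface $\Phi$. We complete $\Phi$ to a complex projective surface and obtain a contradiction at one of its points at infinity.

*Step 1: the completion.* Let $K$ be the field generated over $\mathbf C$ by the restrictions to $\Phi$ of $e^{\boldsymbol ix_j}$, $e^{\boldsymbol iy_j}$ and $q_0,\dots,q_3$. It has transcendence degree two. By (6) and (7), it is finite over $\mathbf C(q_0,\dots,q_3)$.

The Zariski closure in $\mathbf P^4$ of the points $(q_0:q_1:q_2:q_3:1)$ is therefore an irreducible surface. Let $M$ be its normalization in $K$. This is a normal projective surface with a finite map to $\mathbf P^4$. Denote the homogeneous coordinates by $(Q_0:Q_1:Q_2:Q_3:\rho)$, and put $Q(c)=\sum Q_ic^i=\rho q(c)$. Neither $Q_3$ nor $\rho$ vanishes identically, and

$$
Q^2-\rho^2D=Q_3^2\prod_j(c-c_j). \tag{10}
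$$

Call a point of $M$ *special* if $Q_3=\rho=0$ there. Special points exist, because a surface in $\mathbf P^4$ meets every plane.

Fix a special point $o$. We work in a small neighborhood of $o$, and scale the coordinates to be holomorphic and not all zero. The ring of holomorphic germs at $o$ is an integrally closed domain. At $o$, the polynomial $Q$ has degree $3-k$ for some $k\in\{1,2,3\}$.

If $c_*$ is not a root of $Q$ at $o$, then by (10) the functions $1/(c_j-c_*)$ are integral over this ring, hence holomorphic. So each $c_j$ is a holomorphic map to $\mathbf P^1$, and exactly $2k$ of them are infinite at $o$. We call these indices *infinite*. For the other indices, $e^{\boldsymbol ix_j}$ and $e^{\boldsymbol iy_j}$ are units, since they and their inverses are integral.

*Step 2: a coordinate at infinity.* For large $|c|$, let $X(c)=c+\sqrt{c^2-1}\sim2c$ and $Y(c)=X(\lambda c+\mu)$. Define

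$$
h=\log\frac{Y}{\lambda X},\qquad \sqrt D=-\frac14\Big(X-\frac1X\Big)\Big(Y-\frac1Y\Big),\qquad Z=\mu\int_\infty^c\frac{dc}{\sqrt D}.
$$

In terms of $\zeta=\mu/(\lambda c)$, we have $h=\zeta-(\kappa+\frac12)\zeta^2+O(\zeta^3)$ and $Z=\zeta-\frac12\zeta^2+O(\zeta^3)$. Thus $h$ is a local coordinate at $c=\infty$. Regarding $X$ and $Z$ as functions of $h$, we get

$$
X=\frac{2\mu}{\lambda h}\Big(1-(\kappa+\tfrac12)h+O(h^2)\Big),\qquad Z=h+\kappa h^2+O(h^3). \tag{11}
$$

For each infinite index there are signs $\sigma_j,\epsilon_j$ such that

$$
e^{\boldsymbol ix_j}=X(c_j)^{\sigma_j},\qquad e^{\boldsymbol iy_j}=Y(c_j)^{\sigma_j\epsilon_j}.
$$

By (6), $Q(c_j)=\epsilon_j\rho\sqrt D(c_j)$.

The function $H(h)=hQ/\sqrt D$ is holomorphic near $h=0$, and at $o$ it vanishes to order $k$. By (10), $(H-\rho h)(H+\rho h)$ is a unit times the product of the factors $h-h(c_j)$ over the infinite indices. The nonzero germ $h(c_j)$ is a root of $H-\epsilon_j\rho h$ and not of $H+\epsilon_j\rho h$. By Weierstrass preparation, each sign $\epsilon_j$ therefore occurs $k$ times.

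Denote the germs $h(c_j)$ by $u_1,\dots,u_k$ when $\epsilon_j=1$, and by $v_1,\dots,v_k$ when $\epsilon_j=-1$. They all vanish at $o$, and **no $u_i$ is identically equal to any $v_j$**. There are units $U_\pm$ with

$$
U_-(h)\prod_i(h-v_i)-U_+(h)\prod_i(h-u_i)=2\rho h. \tag{12}
$$

Evaluating $H$ at $h=0$ shows that both $\prod u_i$ and $\prod v_i$ are unit multiples of $Q_3$.

*Step 3: consequences of isotropy.* Given rational weights $n_j$ on the infinite indices, form the vector with $(x_j,y_j)=\sigma_jn_j(1,\epsilon_j)$ at those indices and zeros elsewhere. Let $N$ be the space of weights for which this vector lies in $W$. We write its elements as $(n,n')$, with $n_i$ attached to $u_i$ and $n'_i$ to $v_i$. We need three facts.

**(a)** *If $(n,n')\in N$, then $\sum n_iu_i=\sum n_i'v_i$.*

By isotropy, $\sum_j\sigma_jn_j(y_j-\epsilon_jx_j)$ is constant on $\Phi$. Clearing denominators and exponentiating shows that $\prod_j(Y(c_j)/X(c_j))^{\epsilon_jn_j}$ is constant. Hence $\sum n_iu_i-\sum n'_iv_i$ is constant, and it vanishes at $o$.

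**(b)** *Take a holomorphic arc starting at or near $o$ and not contained in $\{Q_3\rho=0\}$. The orders of the $u_i,v_i$ at its starting point form a vector of $N$ with $\sum n_i=\sum n_i'$.*

Every monomial in the $e^{\boldsymbol ix_j},e^{\boldsymbol iy_j}$ whose exponent vector is orthogonal to $W$ is constant. So the orders of these twelve functions form a vector of $W$. Since $X$ and $Y$ have simple poles at $h=0$, the first assertion follows. Both sums equal the order of $Q_3$.

**(c)** *Let $k=3$, and let $m$ be an integer vector orthogonal to $N$. Then a positive integer power of $\prod_jX(c_j)^{m_j}$ is a constant times the exponential of an integer combination of the $u_i,v_i$.*

On the rational points of $W$, the functional $\sum m_j\sigma_jx_j$ vanishes wherever all six functionals $\sigma_j(\epsilon_jy_j-x_j)$ vanish. It is therefore a rational combination of them on $W$. Now clear denominators and exponentiate.

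*Step 4: the cases $k=1$ and $k=2$.* Apply (b) to an arc starting at $o$, so that all orders are positive. If $k=1$, then (a) gives $u_1=v_1$, which is impossible.

Let $k=2$, with $n_1\le n_2$ and $n_1'\le n_2'$. If $n_1<n_1'$, then $n_2>n_2'$, and $u_1$ is the only term of lowest order in (a). This is impossible, as is $n_1'<n_1$. Hence $n=n'$, and

$$
n_1(u_1-v_1)+n_2(u_2-v_2)=0. \tag{13}
$$

If $n_1<n_2$, put $h=u_1$ and then $h=u_2$ in (12). This gives

$$
{\rm ord}(u_1-v_1)={\rm ord}\,\rho,\qquad {\rm ord}(u_2-v_2)={\rm ord}\,\rho+n_2-n_1,
$$

contrary to (13).

If $n_1=n_2$, then $g=\prod(h-v_i)-\prod(h-u_i)$ does not depend on $h$. By (12), $u_i/U_-(u_i)=g/(2\rho)$ for $i=1,2$. The map $h\mapsto h/U_-(h)$ is injective near zero, so $u_1=u_2$. Likewise $v_1=v_2$, and (13) again gives $u_1=v_1$.

Thus every special point has $k=3$ and lies over $(1:0:0:0:0)$. In particular, there are only finitely many special points.

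*Step 5: the case $k=3$.* We first prove an instance of Abel's theorem:

$$
\sum_iZ(u_i)=\sum_iZ(v_i). \tag{14}
$$

Integrate over a small fixed circle around $h=0$. Near $o$, the argument principle and integration by parts show that the difference of the two sides is

$$
\frac1{2\pi\boldsymbol i}\oint Z\;d\log\frac{1-\rho\sqrt D/Q}{1+\rho\sqrt D/Q}=\frac\mu{\pi\boldsymbol i}\sum_{l\ge0}\frac{\rho^{2l+1}}{2l+1}\oint\frac{D^l}{Q^{2l+1}}\,dc.
$$

Since $Q$ is close to a nonzero constant, it has no zero in the bounded region of the $c$-plane enclosed by the contour. Every integral on the right therefore vanishes.

Let $\mathcal B$ be a branch at $o$ of the curve $Q_3=0$. By Step 4, $\rho\not\equiv0$ on $\mathcal B$. Applying (b) at a generic point of $\mathcal B$ gives a nonzero vector $n(\mathcal B)\in N$. Its support consists of those $u_i,v_i$ that vanish identically on $\mathcal B$. Each of the six germs vanishes on some branch, since it is a nonunit dividing $Q_3$.

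Say that $\mathcal B$ has type $(\alpha,\beta)$ if $\alpha$ of the $u_i$ and $\beta$ of the $v_i$ vanish on it. Both numbers are positive. Type $(1,1)$ is excluded by (a) and (b). If $\alpha,\beta\ge2$, the coefficient of $h$ in (12) gives $\rho\equiv0$ on $\mathcal B$, which is also excluded.

All our relations are symmetric under $u\leftrightarrow v$, $\rho\to-\rho$. So we may assume that $u_1,v_1,v_2$ vanish on $\mathcal B$ and that $u_2,u_3$ do not. By (14),

$$
Z(u_2)+Z(u_3)=Z(v_3)\quad\text{on }\mathcal B. \tag{15}
$$

The restrictions of $u_2,u_3,v_3$ to $\mathcal B$ span a space of dimension at least two. Otherwise they would be $p_1s,p_2s,p_3s$ for a nonconstant function $s$ and constants with $p_1p_2\ne0$. Then (11) and (15) would give $p_1+p_2=p_3$ and $\kappa(p_1^2+p_2^2-p_3^2)=0$, which is impossible.

The germs $u_1,v_1$ vanish on $\mathcal B$ and are linearly independent, because $n_1=\sum n'_i>n'_1$ in $n(\mathcal B)$. So the six germs span a space of dimension at least four. By (a), $\dim N\le2$.

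Let $\mathcal B'$ be a branch on which $u_2$ vanishes. Then $n(\mathcal B)$ and $n(\mathcal B')$ are independent and span $N$. Consequently each of the six germs vanishes on $\mathcal B$ or on $\mathcal B'$.

If $v_3$ vanished on $\mathcal B$, relation (a) for $n(\mathcal B')$ would make $u_2,u_3$ proportional on $\mathcal B$, contrary to the dimension bound just proved. Thus no branch has type $(1,3)$ or, by symmetry, type $(3,1)$. It follows that exactly $u_2,u_3,v_3$ vanish on $\mathcal B'$.

Relation (a) for $n(\mathcal B')$ now reads $n_2u_2+n_3u_3=(n_2+n_3)v_3$. Comparing orders along its arc gives $n_2=n_3$. Therefore

$$
u_2+u_3=2v_3,
$$

and the functional $2n_2-n_3'$ vanishes on $N$.

On $\mathcal B$, write $u_2=v_3+s$ and $u_3=v_3-s$. By (15) and the implicit function theorem, $v_3$ is an even holomorphic function of $s$, with

$$
v_3=-2\kappa s^2+O(s^4).
$$

The function $s$ is nonconstant because $u_2\not\equiv0$ on $\mathcal B$. By (11),

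$$
\frac{(X|_{h=u_2})^2}{X|_{h=v_3}}=-\frac{4\kappa\mu}{\lambda}\Big(1+(2\kappa-1)s+O(s^2)\Big)\quad\text{on }\mathcal B.
$$

By (c), a positive integer power of the left side equals a constant times $\exp(ls+O(s^2))$, where $l$ is an integer. Hence $2\kappa-1$ is rational, contrary to the hypothesis. □

**Proof of Theorem 4.1.** By Theorem 3.1, the family lies in a set $S$ as above. The pairs $(\lambda,\mu)$ with $\dim S(\lambda,\mu)\ge2$ form a semialgebraic set. By Proposition 4.3 this set has empty interior, so its dimension is at most one. Proposition 4.2 and the semialgebraic fiber dimension formula give

$$
\dim\big(S\setminus S(1,0)\big)\le\max\{1+2,\ 2+1\}=3.
$$

Suppose that the family has dimension at least four. Then $(\lambda,\mu)=(1,0)$ on the open set where its Jacobian has maximal rank, and by analyticity everywhere. By Lemma 2.3, the parameter domain is covered by finitely many closed sets, on each of which a renumbering of (5) or (8) holds. One of them has an interior point, so its equations hold throughout the family. The family thus lies in a renumbered copy of $\mathcal J$ or $\mathcal C$, and both have dimension four. □

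### 4.3 Sector Probabilities

We return to the setting of [18]. The first consequence is that circular symmetry, up to linear changes in each plane, is necessary for an elementary sector formula.

**Corollary 4.4** *Let $(z_1,z_2)$ be a nonsingular centered real normal vector in $\mathbf C^2=\mathbf R^4$. Let $\gamma_1,\gamma_2$ be the canonical correlations between $z_1$ and $z_2$. For openings less than $\pi$, the probability*

$$
{\rm Prob}\{\theta_1\le{\rm Arg}\,z_1\le\theta_2,\ \ \theta_3\le{\rm Arg}\,z_2\le\theta_4\}
$$

*is an elementary function of $(\theta_1,\dots,\theta_4)$ on some open set if and only if $\gamma_1=\gamma_2$.*

**Proof.** The four half-planes define a family with elementary correlations. Its variables $\xi_i$ are inner products of unit vectors $(\cos\phi_i,\sin\phi_i)$ with two standard planar normal vectors whose cross-covariance is ${\rm diag}(\gamma_1,\gamma_2)$. The $\phi_i$ are local coordinates in place of the $\theta_i$. If $\gamma_1=\gamma_2$, the family lies in $\mathcal C$ and (1) applies.

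Otherwise, $\psi(\phi)=1-\gamma_1^2\cos^2\phi-\gamma_2^2\sin^2\phi$ is nonconstant. The number $\psi(\phi_i)$ is the conditional variance of $\xi_i$ given the opposite pair, and so it is an analytic function of $R$. Hence the family has dimension four. Moreover,

$$
\lambda=(1-\gamma_1^2)(1-\gamma_2^2)\prod_{i=1}^4\psi(\phi_i)^{-1/2}
$$

is nonconstant. By Theorem 4.1, the family is not elementary. □

The second consequence is that the formula has no elementary extension to three complex variables, even when two of the sectors are half-planes.

**Corollary 4.5** *Let $(z_1,z_2,z_3)$ be a centered circularly symmetric complex normal vector with positive definite covariance $\Sigma$ of unit diagonal. Then*

$$
{\rm Prob}\{0\le{\rm Arg}\,z_1\le\theta,\ \ {\rm Re}\,z_2\ge0,\ \ {\rm Re}\,z_3\ge0\}
$$

*is not an elementary function of $\theta\in(0,\pi)$ and $\Sigma$ on any open set.*

**Proof.** Here $r_{12}=-\cos\theta$ and $r_{34}={\rm Re}\,\Sigma_{23}$. For fixed $\theta$, the pairs $(r_{13},r_{23})$ and $(r_{14},r_{24})$ are invertible real-linear images of $\Sigma_{12}$ and $\Sigma_{13}$. The family has dimension six, and Theorem 4.1 applies. □

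We close with a geometric link between the two extremal families, which was not needed above. The Regge symmetry of spherical tetrahedra [2, 16] exchanges $x_3$ with $x_5$, reverses the signs of $x_4$ and $x_6$, and acts in the same way on the $y_j$. It therefore carries system (8) to a renumbering of (5). In this sense, every four-dimensional elementary family comes from the complex bivariate normal distribution.
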